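# What is a look worth? Damage assessment against survivability in shooting problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single Red shoots at independent Blue targets and risks her own death in every engagement. A kill counts only if she survives the engagement which produces it. We ask by what factor her risks must be reduced if she is to do as well with no damage assessment as she previously did with perfect damage assessment. We assume that no live Blue is ever harder to beat than he was at the outset, and that shooting at a dead Blue carries a positive risk no greater than that of shooting at him alive. The cumulative damage model of Glazebrook, Kirkbride, Mitchell, Gaver and Jacobs is of this kind. For a single conflict with no return for disengagement, the worst-case factor is exactly 4. The factor 4 also suffices for i.i.d. sequences of raids and for Poisson streams of targets, provided that Red's risk between engagements is reduced correspondingly. If instead disengagement earns a fixed positive return, no constant suffices. When the initial Gittins indices are at most $\Gamma>1$ times that return, the worst-case factor under our assumptions is exactly the root $c>2$ of $c=2+\ln(c\Gamma/2)$.

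## 1 Introduction

Glazebrook *et al.* (2006) study an air defence unit (Red) which shoots at a collection of attackers (Blue) and may be destroyed whenever it does so. Building on Gittins and Jones (1974) and Nash (1980), they show that Red should choose her targets, and her moment to disengage, by comparing indices. In their Model 2, damage accumulates and Red observes it without error. She then fires at each chosen Blue until she sees him die.

A Red who cannot assess damage has no such policy. She must waste exposure on dead Blues, or leave live ones behind, or both. Since her risks are part of the model, it is natural to price her information in the same terms. *How much harder to kill must a blind Red be in order to match a sighted one?*

Washburn (2001) stresses the difficulty of weighing information against other military capabilities. Aviv and Kress (1997) and Gaver and Jacobs (1997) evaluate damage assessment for particular tactics, Glazebrook and Washburn (2004) review optimal shoot-look-shoot policies, and Chen *et al.* (2026) analyse simple rules when feedback follows each round of fire. The nearest general results concern *adaptivity gaps*. For monotone submodular objectives, forgoing feedback costs a factor of at most $e/(e-1)$ under a matroid constraint (Asadpour and Nazerzadeh, 2016). Under prefix-closed constraints the worst factor is exactly 2 (Bradac, Singla and Zuzic, 2019). The idea of paying for missing information with a better machine is that of Kalyanasundaram and Pruhs (2000), although their scheduler still sees each job finish.

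An adaptivity gap does not answer our question. When risks are small, both Reds collect nearly all the available value, and the contest turns on the small amounts they lose. We know of no earlier sharp bound on the reduction in risk which removes the whole of blind Red's deficit.

We assume that no live Blue is ever harder to beat than he was initially, that a dead Blue is risky to engage but no more so than when alive, and that a kill counts only if Red survives that engagement. Our findings are then as follows.

(1) In a single conflict with no disengagement return, dividing Red's risks by 4 compensates for blindness, whatever the number, values and damage laws of the Blues. No smaller factor does so, even if all shots have the same chance of killing a live target.

(2) If both Reds receive the same positive disengagement return, the factor required is unbounded. We find it exactly in terms of the largest ratio of an initial index to that return.

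(3) If disengagement owes its value to future i.i.d. raids or Poisson arrivals, and the risk of waiting for these is reduced correspondingly, then 4 again suffices.

Section 2 describes the model. Section 3 treats a single conflict and Section 4 treats future targets. Section 5 contains the examples which establish sharpness, and one which shows that no constant suffices if the first assumption is dropped. The remaining proofs are in the Appendix.

## 2 A General Model for a Single Conflict with and without Looks

Red has unlimited ammunition and faces $N$ Blues.

(i) The state of Blue $j$ lies in $\Omega_j\cup\{D\}$, where $\Omega_j$ is a countable set of live states and $D$ denotes his death. His initial state $x_j\in\Omega_j$ is known.

(ii) At each epoch a living Red either engages one Blue or disengages. Disengagement earns $y\ge0$ and ends the conflict.

(iii) An engagement moves Blue $j$ from $x$ to $x'$ under a Markov law for which $D$ is absorbing. Red is then killed with probability $\theta_j(x,x')$. The other Blues do not change, and distinct Blues generate their outcomes independently.

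(iv) Red earns $R_j>0$ if Blue $j$ enters $D$ in an engagement which she survives. Her death ends the conflict but does not cancel earlier returns.

Let $z_j(x)$ be the probability that Red earns $R_j$ if she engages Blue $j$ continuously from the live state $x$, and write $z_j=z_j(x_j)$. The following hold throughout, except in Section 5.4.

**Assumptions**

(1) For all $j$ and all $x\in\Omega_j$, $z_j(x)\ge z_j>0$.

(2) For all $j$, $x$ and $x'$, $\theta_j(x,x')\ge\theta_j(D,D)>0$.

Put $s_j=(1-z_j)/z_j$ and $G_j=R_j/s_j$. Thus $s_j$ is the odds against Red in a duel with Blue $j$, and $G_j$ is his initial Gittins index. Number the Blues so that $G_1\ge\dots\ge G_N$, and let $a_j=z_1\cdots z_j$ with $a_0=1$.

A *sighted* Red observes all states. Her optimal expected return is $V(y)$. The next result is a special case of known index theory, and the Appendix gives a direct proof.

**Lemma 1** *Sighted Red optimally engages the Blues with $G_j>y$ in numerical order, each until he dies, and*

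$$V(y)=y+\sum_{j=1}^N(a_{j-1}-a_j)(G_j-y)^+. \tag{1}$$

A *blind* Red observes nothing. She follows a *plan*, which is a finite sequence of targets fixed in advance and followed by disengagement. She is *hardened by the factor* $c\ge1$ if every $\theta_j(x,x')$ is divided by $c$. We write $B_c(y)$ for the supremum of her expected return over plans. It is increasing in $c$ and $y$, and randomising the plan cannot raise it. The symbols $z_j,s_j,G_j,a_j$ always refer to the unhardened Red.

To describe a blind Red's options, fix $c$ and one Blue, and omit the subscript $j$. Suppose she fires a burst of $n$ shots at him. Let $u(n)$ be her probability of surviving it, let $f(n)=1-u(n)$, and let $r(n)$ be her probability of earning $R$. Values at $n=\infty$ are defined as limits. Put $\varepsilon=s/(c+s)$, so that

$$R(1-\varepsilon)=cG\varepsilon,\qquad (1-z)/c\le\varepsilon\le1-z. \tag{2}$$

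Finally, let $\nu$ have distribution $P(\nu\le n)=r(n)/r(\infty)$. It is the length of a duel, given that Red wins. The following estimates are all that we need to know about an individual Blue.

**Lemma 2**

*(i) $r(\infty)\ge1-\varepsilon$, $\;Er(\nu)\ge(1-\varepsilon)/2\;$ and $\;Ef(\nu)\le\varepsilon$.*

*(ii) $E\{f(\nu)-x\}^+\le\varepsilon e^{-x/\varepsilon}$ for all $x\ge0$.*

*(iii) $E\exp\{f(\nu)/(2\varepsilon)\}\le2$.*

**Comments**

(a) Discounting is included in $\theta_j$. In Model 2 of Glazebrook *et al.* (2006), with discount rate $\beta$ and retaliation probability $\theta_j(l)$ at damage level $l$, take $\theta_j(d,l)=1-\beta\{1-\theta_j(l)\}$. Assumption (2) holds because $\beta<1$ and dead Blues do not retaliate. Their Theorem 2(i) states that $z_j(d)$ increases with $d$. This gives Assumption (1) for every Blue with $z_j>0$, once the unreachable lower damage levels are discarded.

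(b) An unhardened Red with noisy or delayed observations has an optimal return between $B_1(y)$ and $V(y)$. Our sufficiency results therefore bound the worth of every such sensor.

(c) Convention (iv) is that of their Model 2. Their Models 1 and 3 allow hidden Blue types and also credit kills made in an engagement fatal to Red. We make no general claim for those models.

## 3 The Value of Looking in a Single Conflict

### 3.1 Red is blind but not hardened

We begin with an adaptivity gap, in a form which will be needed in Section 4. The plan behind it fires a burst of random length $\nu_j$ at each chosen Blue. This adapts the simulated-run device of Gupta, Nagarajan and Singla (2016) and Bradac *et al.* (2019).

**Proposition 3** *Under Assumptions (1) and (2), for all $c\ge1$ and $y\ge0$,*

$$B_c(cy/2)-cy/2\ \ge\ \tfrac12\{V(y)-y\}. \tag{3}$$

*In particular $B_1(y)\ge V(y)/2$, and the constant $1/2$ cannot be improved.*

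### 3.2 Red is blind and hardened fourfold

To match a sighted Red we use plans which return to earlier targets. Such plans are awkward to evaluate directly. The next lemma lets us argue as though Red were given an exponentially distributed budget $t$ of risk, which she could divide additively among the Blues.

**Lemma 4** *For each $t>0$ and each $j$, let $\mu_{jt}$ be a measure of mass at most one on $\{0,1,\dots,\infty\}$, depending measurably on $t$. Suppose that*

$$\Delta(t)=t-\sum_j\int f_j\,d\mu_{jt}\ge0\quad\text{for all }t>0.$$

*Then*

$$B_c(y)\ge\int_0^\infty e^{-t}\Big\{\sum_jR_j\int r_j\,d\mu_{jt}+y\Delta(t)\Big\}dt. \tag{4}$$

To divide the budget, let Blue $j$ occupy the interval $(-\ln a_{j-1},-\ln a_j]$ of the positive half-line. A sighted Red who fights the Blues in order passes an endpoint $M$ with probability $e^{-M}$. We spread the budget $t$ along the half-line with density

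$$\ell(t,M)=\tfrac12\ln^+(2t/M),\qquad\text{for which}\qquad\int_0^\infty\ell(t,M)\,dM=t. \tag{5}$$

The logarithmic form is that of Koopman's (1957) allocation of search effort. When $c=4$, Lemma 2(iii) shows that the budget needed for a kill at position $M$ has mean at most $M$. Jensen's inequality then recovers the factor $e^{-M}$. This leads to our main result.

**Theorem 5**

*(i) Under Assumptions (1) and (2), $B_4(2y)\ge V(y)$ for all $y\ge0$. In particular,*

$$B_4(0)\ge V(0).$$

*(ii) For each $c\in[1,4)$ there is a conflict satisfying the assumptions with $B_c(0)<V(0)$. Its Blues have one live state each and differ only in their values $R_j$.*

**Comments**

(a) The plan which delivers (4) is itself an index rule. Red groups her shots at each Blue into bursts and fires the bursts in decreasing order of return per unit of risk.

(b) Part (i) holds for all values $R_j$. By the separating hyperplane theorem, a randomised blind plan with $c=4$ can therefore match all $N$ kill probabilities of any given sighted policy simultaneously, to within any prescribed tolerance.

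### 3.3 Disengagement earns a fixed return

Theorem 5(i) doubles the hardened Red's disengagement return. If that return is held fixed, the answer changes. For $\Gamma>1$, let $c(\Gamma)$ be the unique root greater than 2 of

$$c=2+\ln(c\Gamma/2). \tag{6}$$

**Theorem 6** *Let $y>0$ and $\Gamma>1$.*

*(i) Under Assumptions (1) and (2), if $G_j\le\Gamma y$ for all $j$ and $c\ge c(\Gamma)$, then $B_c(y)\ge V(y)$.*

*(ii) For each $c\in[1,c(\Gamma))$ there is a single Blue satisfying the assumptions with $G=\Gamma y$ and $B_c(y)<V(y)$.*

| $\Gamma$ | 2 | $e^2/2$ | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $c(\Gamma)$ | 3.15 | 4 | 5.27 | 7.99 | 10.57 |

Table 1: The worst-case hardening factor when the disengagement return is fixed

**Comment**

As $\Gamma\to\infty$ we have $c(\Gamma)\sim\ln\Gamma$. The factor needed to cover all conflicts is thus 4 at $y=0$ and infinite at every $y>0$. When $y=0$, Red loses nothing by continuing to fire at her last target. When $y>0$, each unnecessary shot puts $y$ at risk.

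## 4 The Value of Looking when Further Blues Will Arrive

In Glazebrook *et al.* (2006), the disengagement return stands for future kills. It should then grow when Red is hardened. In both of their models of the future, it grows enough for the factor 4 to suffice.

### 4.1 A sequence of raids

Raids are drawn independently from a finite set of types, with probabilities $\sigma_i$. Each type is a conflict as in Section 2, with value functions $V_i$ and $B_{4,i}$. Both Reds learn the type of a raid as it begins. Sighted Red survives each interval between raids with probability $m\in(0,1)$. Blind Red, hardened fourfold, does so with probability $m'<1$. Their optimal returns from the start of a raid of as yet unknown type are the unique solutions of

$$V^*=\sum_i\sigma_iV_i(mV^*),\qquad B^*=\sum_i\sigma_iB_{4,i}(m'B^*). \tag{7}$$

**Theorem 7** *If every raid type satisfies Assumptions (1) and (2), and $m'\ge4m/(1+3m)$, then $B^*\ge V^*$.*

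**Comment**

The condition says that the odds of dying between raids are divided by at least four. It holds if $1-m'=(1-m)/4$. It also holds if $m=E\beta^T$ and $m'\ge E\beta^{T/4}$, where the interval $T$ is constant or exponential. For constant $T$, the inequality of the means gives $m^{3/4}\le(1+3m)/4$. For exponential $T$, $E\beta^{T/4}=4m/(1+3m)$.

### 4.2 Poisson arrivals

Now Blues from finitely many classes arrive in independent Poisson streams with rates $\lambda_i>0$, and none is present at time zero. Both Reds observe arrivals and their classes. An engagement lasts one unit of time.

While not engaged, sighted Red is killed at rate $\alpha=-\ln\beta>0$. This threat also acts during engagements, so that $\theta_i(x,x')\ge1-e^{-\alpha}$. Blind Red has risks $\theta_i/4$ in engagements and is killed at rate $\alpha/4$ outside them.

**Theorem 8** *In this model, let every class satisfy Assumptions (1) and (2), and let $V$ be sighted Red's optimal return. Blind Red earns at least $V$ by the following policy. If a class $i$ Blue with $G_i>V/2$ arrives while she is free, she fires at him a burst whose length is an independent copy of $\nu_i$. She ignores all other Blues.*

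We do not claim that 4 is the least sufficient factor for Poisson arrivals.

## 5 Worst-Case Examples

In each example, every engagement carries the same risk $\theta$. Blue $j$ needs a finite random number $T_j$ of shots to die, and his state may be taken to be the number of shots he has survived. Hence

$$z_j(n)=E\{(1-\theta)^{T_j-n}\mid T_j>n\}.$$

Put $b_{jn}=R_jP(T_j=n)$. If blind Red's $n$th shot at Blue $j$ is her $t$th shot overall, its expected return is $(1-\theta/c)^tb_{jn}$. Let $b_{(1)}\ge b_{(2)}\ge\cdots$ be the $b_{jn}$ in decreasing order, and let $Q(b)$ count those which exceed $b$. Then $B_c(0)\le\sum_t(1-\theta/c)^tb_{(t)}$. For fixed values $R_j$, Fatou's lemma gives

$$\liminf_{\theta\downarrow0}\frac{\sum_jR_j-B_c(0)}{\theta}\ \ge\ \frac1c\sum_tt\,b_{(t)}\ \ge\ \frac1{2c}\int_0^\infty Q(b)^2\,db. \tag{8}$$

### 5.1 The constant in Proposition 3

Let $R_j=1$ and let $T_j$ be uniform on $\{1,\dots,K\}$. Assumption (1) holds. Since $b_{jn}\le1/K$, we have $\theta B_1(0)\le1/K$ for all $N$. By (1), $V(0)\to G$ as $N\to\infty$, and $\theta G\to2/(K+1)$ as $\theta\downarrow0$. Taking $K$ large shows that no constant above $1/2$ is valid.

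### 5.2 Proof of Theorem 5(ii)

Let each shot kill a live Blue with probability $\rho$, and take $R_j=j^{-2}$. This choice is suggested by the near-extremal sequences for Hardy's inequality, whose sharp constant for squares is also 4 (Hardy, Littlewood and Pólya, 1952).

Sighted Red needs on average $j/\rho$ shots to kill the first $j$ Blues. Since $(1-\theta)^n\ge1-n\theta$,

$$\frac{\sum_jR_j-V(0)}{\theta}\le\sum_{j=1}^N\frac1{\rho j}\le\frac{1+\ln N}{\rho}. \tag{9}$$

Put $\kappa=-\ln(1-\rho)$ and let $1\le x\le N$. We have $b_{jn}>\rho/x^2$ exactly when $(n-1)\kappa<2\ln(x/j)$. Therefore

$$Q(\rho/x^2)\ge\frac2\kappa\sum_{j\le x}\ln(x/j)\ge\frac2\kappa\int_1^x\ln(x/v)\,dv=\frac2\kappa(x-1-\ln x).$$

Substituting $b=\rho/x^2$ and using $(x-1-\ln x)^2\ge x^2-2x(1+\ln x)$, we obtain

$$\frac1{2c}\int_0^\infty Q(b)^2\,db\ge\frac{4\rho}{c\kappa^2}\int_1^N\frac{(x-1-\ln x)^2}{x^3}\,dx\ge\frac{4\rho}{c\kappa^2}(\ln N-4). \tag{10}$$

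Given $c<4$, choose $\rho$ so small that $4\rho^2>c\kappa^2$. For large $N$, the right side of (10) exceeds that of (9). By (8), $B_c(0)<V(0)$ for all sufficiently small $\theta$. ∎

The examples of Sections 5.1 and 5.2 have the form of Model 2, with $\beta=1-\theta$ and no retaliation. Adding a small positive retaliation probability can only lower $B_c$, and it changes (1) continuously. Both constants are therefore sharp within Model 2 itself.

### 5.3 Proof of Theorem 6(ii)

By scaling and monotonicity we may take $y=1$ and $2\le c<c(\Gamma)$. Put $x_0=\ln(c\Gamma/2)>0$, so that $c<2+x_0$.

For an integer $K\ge2$, let $n_0=\lfloor Kx_0\rfloor$. Each of the first $n_0$ shots kills the live Blue with probability $1/K$. If he survives them, the number of further shots needed is uniform on $\{1,\dots,2K-2\}$. For $n\le n_0$,

$$E(T-n\mid T>n)=K-\tfrac12(1-1/K)^{n_0-n}.$$

This mean decreases strictly in $n$, and it continues to do so beyond $n_0$. There are finitely many states and $z(n)=1-\theta E(T-n\mid T>n)+O(\theta^2)$. Hence Assumption (1) holds for small $\theta$.

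Set $R=\Gamma s$, so that $G=\Gamma$. Since $s=\theta ET+o(\theta)$,

$$V(1)-1=\theta(\Gamma-1)ET+o(\theta),$$

$$B_c(1)-1=\theta\max_{0\le n\le n_0+2K-2}\{\Gamma\,P(T\le n)\,ET-n/c\}+o(\theta).$$

As $K\to\infty$, $ET/K\to1$ and $P(T>n)-\bar F(n/K)\to0$ uniformly in $n$, where

$$\bar F(x)=e^{-x}\quad(x\le x_0),\qquad \bar F(x)=e^{-x_0}\{1-(x-x_0)/2\}^+\quad(x>x_0).$$

Because $\Gamma e^{-x_0}=2/c$, the function $\Gamma\bar F(x)+x/c$ decreases on $[0,x_0]$, equals $(2+x_0)/c$ on $[x_0,x_0+2]$, and increases thereafter.

Now divide both returns above by $\theta K$, let $\theta\downarrow0$, and then let $K\to\infty$. The first tends to $\Gamma-1$. The second tends to $\Gamma-(2+x_0)/c$, which is smaller. ∎

This Blue satisfies our assumptions but not the monotonicity conditions of Model 2. For a Blue with one live state, the same calculation with $\bar F(x)=e^{-x}$ gives failure whenever $c<1+\ln(c\Gamma)$. The required factor is thus asymptotic to $\ln\Gamma$ within Model 2 also.

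### 5.4 Assumption (1) cannot be dropped

Let $R_j=1$ and $N\ge2$. Independently, each Blue is hard with probability $1/N$ and soft otherwise. A soft Blue dies at the first shot. Each shot kills a hard Blue with probability $N^{-2}$.

Sighted Red can fire once at every Blue and then finish the survivors in turn. If $H$ is the number of hard Blues, then $E\{H(H+1)/2\}\le3/2$. The expected sum of the kill times is therefore at most $5N^2/2$, and $N-V(0)\le5\theta N^2/2$.

The weights $b_{jn}$ with $n\ge2$ are at most $N^{-3}$ and have sum $1-N^{-2}$. The Cauchy–Schwarz inequality on $[0,N^{-3}]$ gives $\int Q^2\ge N^3(1-N^{-2})^2$. By (8), $B_c(0)<V(0)$ for small $\theta$ whenever $c<N(1-N^{-2})^2/5$. With two hidden types, then, no constant factor suffices.

## Appendix

### Proof of Lemma 1

Fix a policy. Let $q_j$ be the probability that Red earns $R_j$. Let $p_j$ be the probability that she is killed in an engagement with Blue $j$ which begins while he is alive.

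Consider the process which equals 1 once the first of these events has occurred, equals 0 once the second has occurred, and otherwise equals $z_j(\cdot)$ at Blue $j$'s current state. It is a bounded martingale starting at $z_j$. Assumption (1) gives

$$q_j+z_j(1-q_j-p_j)\le z_j\le1-p_j,$$

and hence

$$R_jq_j\le G_jp_j,\qquad p_j\le1-z_j. \tag{11}$$

Red disengages with probability at most $1-\sum_jp_j$. Her expected return is therefore at most $y+\sum_jp_j(G_j-y)^+$.

Generate in advance the outcomes of an unending run of engagements with each Blue. With probability $a_j$, Red wins all of the first $j$ duels so generated. Thus $p_1+\dots+p_j\le1-a_j$. Since $(G_j-y)^+$ decreases in $j$, summation by parts bounds the return by (1). The stated policy attains this bound. ∎

### Proof of Lemma 2

We first bound the hardened Red's chance of winning a duel. Let $\zeta$ be its infimum over live starting states. Think of each engagement as producing a hit with probability $\theta(x,x')$, and of each hit as fatal with probability $1/c$.

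Starting from $x$, Red wins without being hit with probability $z(x)\ge z$. Otherwise she is hit no later than the engagement in which Blue dies, since a hit eventually occurs by Assumption (2). If she survives the first hit, she has either won or faces a live Blue. Consequently $\zeta\ge z+(1-z)(1-1/c)\zeta$, which gives

$$\zeta\ge c/(c+s)=1-\varepsilon.$$

Write $k(n)=r(n)-r(n-1)$ and $S(n)=\sum_{i>n}k(i)$. Let $L(n)$ be the probability that both parties are alive after $n$ engagements. Then

$$S(n)\ge(1-\varepsilon)L(n). \tag{12}$$

Note that $u(n)\ge z\{1-\theta(D,D)\}^n>0$ and that $u(n)$ decreases strictly to zero.

By Assumption (2), Red is at least as likely to survive an engagement which begins with Blue dead as one which begins with him alive. Her surviving the $n$th engagement therefore cannot raise the conditional probability that Blue was alive at its start. That is,

$$\frac{L(n)+k(n)}{u(n)}\le\frac{L(n-1)}{u(n-1)}.$$

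Summing gives $\sum_{i>n}k(i)/u(i)\le L(n)/u(n)$. By the Cauchy–Schwarz inequality and (12),

$$S(n)^2\le\frac{L(n)}{u(n)}\sum_{i>n}k(i)u(i)\le\frac{S(n)}{(1-\varepsilon)u(n)}\sum_{i>n}k(i)u(i).$$

Whenever $P(\nu>n)>0$, it follows that $E\{u(\nu)\mid\nu>n\}\ge(1-\varepsilon)u(n)$. Hence

$$E\{f(\nu)-f(n)\mid\nu>n\}\le\varepsilon. \tag{13}$$

Taking $n=0$ in (12) and (13) gives the first and last claims of (i). For the second, let $\nu'$ be an independent copy of $\nu$. Then $Er(\nu)=r(\infty)P(\nu'\le\nu)\ge r(\infty)/2$.

For (ii), put $Y=f(\nu)$ and $A(x)=E(Y-x)^+$. Given $x\in[0,1)$, let $n$ be the largest integer with $f(n)\le x$. The events $\{Y>x\}$ and $\{\nu>n\}$ coincide, so (13) gives $A(x)\le\varepsilon P(Y>x)$. This also holds trivially for $x\ge1$. Now $A$ is absolutely continuous, with $A'(x)=-P(Y>x)$ almost everywhere. Therefore $e^{x/\varepsilon}A(x)$ is nonincreasing, and its initial value is at most $\varepsilon$.

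For (iii), Taylor's formula with integral remainder gives

$$Ee^{Y/(2\varepsilon)}=1+\frac{A(0)}{2\varepsilon}+\frac1{4\varepsilon^2}\int_0^\infty e^{x/(2\varepsilon)}A(x)\,dx\le1+\frac12+\frac12.\qquad∎$$

### Proof of Proposition 3

Lemma 2(i) and (2) show that, for every $w\ge0$,

$$E\{R_jr_j(\nu_j)-wf_j(\nu_j)\}\ge\varepsilon_j(cG_j/2-w). \tag{14}$$

Take $w=cy/2$. Let Red fire independent bursts $\nu_j$, in numerical order, at the Blues with $G_j>y$, and then disengage for $w$. She reaches Blue $j$ with probability at least $\prod_{i<j}(1-\varepsilon_i)\ge a_{j-1}$. Her expected return therefore exceeds $w$ by at least

$$\sum_ja_{j-1}\frac{c\varepsilon_j}2(G_j-y)^+\ge\frac12\sum_ja_{j-1}(1-z_j)(G_j-y)^+=\frac12\{V(y)-y\}.$$

With $c=1$ this gives $B_1(y)\ge B_1(y/2)\ge V(y)/2$. Sharpness was shown in Section 5.1. ∎

### Proof of Lemma 4

The argument uses the retirement and prevailing charge ideas of Whittle (1980) and Weber (1992). Fix an integer $H$, and for $w\ge0$ put

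$$\psi_j(w)=\max_{0\le n\le H}\{R_jr_j(n)-wf_j(n)\}\ge0.$$

Let $n_j(w)$ be the least maximiser. Since $f_j$ is strictly increasing, $n_j$ is a nonincreasing, right-continuous step function which vanishes for large $w$. Moreover $\psi_j(w)=\int_w^\infty f_j\{n_j(v)\}\,dv$.

Construct a plan by lowering $w$ from infinity to $y$. Whenever some $n_j$ jumps from $n$ to $n'$ at a level $w>y$, fire $n'-n$ shots at Blue $j$. Take simultaneous jumps in any order, and disengage at the end.

At such a jump both $n$ and $n'$ are maximisers, so

$$R_j\{r_j(n')-r_j(n)\}=w\{f_j(n')-f_j(n)\}.$$

Multiply both sides by the probability that Red survives all earlier shots at the other Blues. We see that the expected return from the burst is $w$ times the probability that she dies during it.

The plan thus earns $EW$, where $W$ is the level of the burst in which Red dies, and $W=y$ if she survives. Put $C(w)=\sum_jf_j\{n_j(w)\}$. For $w\ge y$,

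$$P(W>w)=1-\prod_j\big[1-f_j\{n_j(w)\}\big]\ge1-e^{-C(w)}=\int_0^\infty e^{-t}\min\{C(w),t\}\,dt.$$

Therefore

$$B_c(y)\ge\int_0^\infty e^{-t}\Big[ty+\int_y^\infty\min\{C(w),t\}\,dw\Big]dt.$$

Fix $t$ and let $w^*=\inf\{w\ge y:C(w)\le t\}$. Since $C$ is nonincreasing, the bracket equals $tw^*+\sum_j\psi_j(w^*)$. Each $\psi_j$ is nonnegative and each $\mu_{jt}$ has mass at most one, so the bracket is at least

$$tw^*+\sum_j\int\{R_jr_j(n\wedge H)-w^*f_j(n)\}\,\mu_{jt}(dn)\ \ge\ \sum_jR_j\int r_j(n\wedge H)\,\mu_{jt}(dn)+y\Delta(t).$$

Letting $H\to\infty$ gives (4) by monotone convergence. ∎

### Proof of Theorem 5(i)

Here $c=4$. We first deal with very dangerous Blues.

Let $J\ge0$ be the largest integer such that $s_j\le4$ and $G_j>y$ for all $j\le J$. Put $\gamma=y$ if $J=N$, and $\gamma=\max(y,G_{J+1})$ otherwise. By (1),

$$V(y)\le\sum_{j\le J}(a_{j-1}-a_j)G_j+a_J\gamma. \tag{15}$$

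After any plan involving only Blues $1,\dots,J$, a surviving blind Red can secure a further expected return of $2\gamma$. If $\gamma=y$, she disengages. Otherwise $s_{J+1}>4$, so $\varepsilon_{J+1}>1/2$. Lemma 2(i) and (2) then give

$$R_{J+1}r_{J+1}(\infty)\ge4G_{J+1}\varepsilon_{J+1}>2\gamma,$$

and a long enough burst at Blue $J+1$ will do. It is therefore enough to apply Lemma 4 to Blues $1,\dots,J$ with disengagement return $2\gamma$.

We next define the measures. Put $M_j=-\ln a_j$. For $j\le J$,

$$M_j-M_{j-1}=\ln(1+s_j)\le\frac{4s_j}{4+s_j}=4\varepsilon_j. \tag{16}$$

To see the inequality, note that both sides vanish at $s=0$ and that their derivatives satisfy $(1+s)^{-1}\le16(4+s)^{-2}$ for $0\le s\le8$.

With $\ell$ as in (5), let

$$n_j(t,M)=\sup\{n:f_j(n)\le4\varepsilon_j\ell(t,M)\}.$$

Let $\mu_{jt}$ be the image of the measure $dM/(4\varepsilon_j)$ on $(M_{j-1},M_j]$ under the map $M\mapsto n_j(t,M)$. Its mass is at most one by (16). Also $\int f_j\,d\mu_{jt}\le\int_{M_{j-1}}^{M_j}\ell(t,M)\,dM$, so (5) gives

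$$\Delta(t)\ge\int_{M_J}^\infty\ell(t,M)\,dM\ge0. \tag{17}$$

Consider the return from Blue $j$. For $n\ge1$, we have $n\le n_j(t,M)$ exactly when $t\ge(M/2)\exp\{f_j(n)/(2\varepsilon_j)\}$. Jensen's inequality and Lemma 2 therefore give

$$\int_0^\infty e^{-t}r_j\{n_j(t,M)\}\,dt=r_j(\infty)\,E\exp\Big[-\frac M2e^{f_j(\nu_j)/(2\varepsilon_j)}\Big]\ge(1-\varepsilon_j)e^{-M}.$$

By (2), Blue $j$ contributes to (4) at least

$$\frac{R_j(1-\varepsilon_j)}{4\varepsilon_j}\int_{M_{j-1}}^{M_j}e^{-M}dM=G_j(a_{j-1}-a_j). \tag{18}$$

It remains to value the unused budget. Integration by parts and Jensen's inequality give

$$\int_0^\infty e^{-t}\ell(t,M)\,dt=\frac{e^{-M/2}}2\int_0^\infty\frac{e^{-v}}{M/2+v}\,dv\ge\frac{e^{-M/2}}{2(1+M/2)}\ge\frac{e^{-M}}2.$$

By (17), the last term of (4) contributes at least $2\gamma\cdot a_J/2=\gamma a_J$. Adding this to the terms (18) gives the right side of (15). ∎

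### Proof of Theorem 6(i)

Let $1,\dots,J$ be the Blues with $G_j>y$. Put $v_{J+1}=y$ and

$$v_j=z_j(R_j+v_{j+1})=v_{j+1}+(1-z_j)(G_j-v_{j+1}).$$

Then $v_1=V(y)$ by Lemma 1, and $y\le v_{j+1}\le G_j$ by induction.

Fix $j$, omit it as a subscript, and write $v=v_{j+1}$. By backward induction it suffices to find a random burst length $n$ with

$$E\{Rr(n)-vf(n)\}\ge(1-z)(G-v). \tag{19}$$

The value $n=\infty$ may be allowed, since $B_c$ is a supremum and bursts can be truncated.

Put $x_0=\varepsilon\ln\{cG/(2v)\}\ge0$. Let $X$ be uniform on $[x_0,x_0+2\varepsilon]$ and independent of $\nu$, and take $n=\sup\{i:f(i)\le X\}$. Then $Ef(n)\le x_0+\varepsilon$ and $Er(n)=r(\infty)P\{f(\nu)\le X\}$. By Lemma 2(ii),

$$P\{f(\nu)>X\}\le\frac{E\{f(\nu)-x_0\}^+}{2\varepsilon}\le\frac{e^{-x_0/\varepsilon}}2=\frac v{cG}.$$

Using Lemma 2(i) and (2), we find that

$$E\{Rr(n)-vf(n)\}\ge\varepsilon\Big[cG-v\Big\{2+\ln\frac{cG}{2v}\Big\}\Big].$$

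Since $G/v\le\Gamma$ and $c\ge c(\Gamma)$, the expression in braces is at most $c$. The right side is thus at least $c\varepsilon(G-v)$, and (19) follows from (2). ∎

### Proof of Theorem 7

Put $y=mV^*$. The map $\Phi(x)=m'\sum_i\sigma_iB_{4,i}(x)$ is an increasing contraction whose fixed point is $m'B^*$. By (3) with $c=4$, and by (7),

$$\Phi(2y)\ge m'\{2y+\tfrac12(V^*-y)\}=\tfrac12m'(1+3m)V^*\ge2y.$$

Iterating $\Phi$ gives $m'B^*\ge2y$. Theorem 5(i) now yields

$$B^*\ge\sum_i\sigma_iB_{4,i}(2y)\ge\sum_i\sigma_iV_i(y)=V^*.\qquad∎$$

### Proof of Theorem 8

Fix a sighted policy. Let $p_i$ be the probability that Red is killed in an engagement begun against a live Blue of class $i$.

The inequalities (11) apply to each Blue, conditionally on the history when Red first engages him. Her return is therefore at most $\sum_iG_ip_i$. Given the arrival times, she engages a Blue who arrives at time $t$ with probability at most $e^{-\alpha t}$, because she must survive until then. Summing over arrivals gives $p_i\le\lambda_i(1-z_i)/\alpha$.

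Since $\sum_ip_i\le1$, it follows that for every $w\ge0$,

$$V\le w+\alpha^{-1}\sum_i\lambda_i(1-z_i)(G_i-w)^+. \tag{20}$$

Let $I=\{i:G_i>V/2\}$, and let $B$ be the return from the stated blind policy. Conditioning on the first accepted arrival or Red's earlier death shows that $B$ is the root of

$$\frac{\alpha x}4=\sum_{i\in I}\lambda_iE\{R_ir_i(\nu_i)-xf_i(\nu_i)\}. \tag{21}$$

By (14), (2), and (20) with $w=V/2$, the right side of (21) at $x=V$ is at least

$$\sum_{i\in I}\lambda_i\varepsilon_i(2G_i-V)\ge\frac12\sum_i\lambda_i(1-z_i)(G_i-V/2)^+\ge\frac{\alpha V}4.$$

The left side of (21) increases strictly in $x$, while the right side decreases. Hence $B\ge V$. ∎
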